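# Synchronization Time of Multi-input Agents over Finite Fields – Feedback Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical LTI agents over a prime field synchronize on every admissible graph under any common deadbeat gain. If the graph reaches scalar consensus in $\nu$ steps, the known designs guarantee $\kappa\nu$ steps, where $\kappa$ is the largest controllability index. We remove the dependence on $\kappa$ for every controllable agent with $n$ states, $m$ independent inputs and an invertible system matrix. One static gain synchronizes all admissible graphs within $\rho(\nu+m-1)$ steps, with $\rho=n/m+m(m-1)$. If $m\le2$ or $n\ge 2m^4(m+1)^{m-1}$, one can take $\rho=\lceil n/m\rceil$. No common LTI gain, static or dynamic, takes fewer than $n\nu/m$ steps. Examples show that, for static gains, neither the ceiling nor invertibility can be dropped.

## I. Introduction and Preliminaries

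Networks over finite fields model agents that store and exchange symbols from a finite alphabet. They converge in finitely many steps or not at all, so the number of steps is a natural measure of performance.

Scalar consensus over finite fields is characterized in [2], and single-input agents on acyclic graphs are treated in [3]. Hengster-Movrić, Lehký and Adib Yaghmaie [1] separate the design of the graph from the design of the gain. They show that every $K$ with $A-BK$ nilpotent synchronizes every admissible graph, and note that multi-input agents have several such gains. Their proof bounds the time by $n(N-1)$ for $N$ agents, whichever gain is chosen.

The closest quantitative result is Tuna's [4, Theorem 2], stated in dual form over $\mathbb R$ with a proof valid over any field. It bounds the time by $\nu$ times the nilpotency index of $A-BK$. The least possible index is the largest controllability index, which can be $n-m+1$. The complementary problem of shortening the Jordan blocks of the graph is studied over $\mathbb R$ in [5].

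This paper makes two contributions. First, for an arbitrary controllable agent with invertible $A$, we construct a graph-independent static gain whose time grows like $n/m$ per unit of $\nu$, up to the corrections stated in the abstract. For fixed $m$ and large $n$ and $\nu$, this improves on [4] by a factor that can approach $m$. The construction needs no decoupling of the inputs and works over every prime field, including $\mathbb F_2$. Second, we establish the limits of such improvements, through a short lower bound and three families of examples.

Section II states the bounds and reduces the design to a polynomial matrix problem. Section III supplies the algebra and Section IV constructs the gain. Section V works out an example, and Section VI concludes.

### A. Agents, Graphs and Synchronization Time

Let $\mathbb F=\mathbb F_p$. As in [1], consider $N\ge2$ agents
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i=-K\sum\nolimits_jL_{ij}x_j,\qquad L=I-E,\tag{1}$$
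where $A\in\mathbb F^{n\times n}$ and $B\in\mathbb F^{n\times m}$ has rank $m$.

The matrix $E$ is *admissible* if $E\mathbf 1=\mathbf 1$ and its characteristic polynomial is $(\lambda-1)\lambda^{N-1}$. It then induces a nilpotent map $\bar E$ on $\mathbb F^N/\operatorname{span}(\mathbf 1)$. The nilpotency index $\nu$ of $\bar E$ is the scalar consensus time. A directed path has $\nu=N-1$.

The *synchronization time* $T$ is the first instant from which all the $x_i$ agree, for all initial states. A gain is *deadbeat* if $A_K=A-BK$ is nilpotent.

### B. Degrees

Let $w$ be the unit delay and $z=1/w$. Put $\mathcal P=\mathbb F[w]$ and $\mathbb K=\mathbb F(w)$, with $\deg(f/g)=\deg f-\deg g$. The degree of a matrix is the largest degree of its entries. The ring $\mathcal O=\{f\in\mathbb K:\deg f\le0\}$ is a discrete valuation ring with $\mathcal O/z\mathcal O=\mathbb F$.

Extend the valuation $-\deg$ to an algebraic closure of $\mathbb K$. We use two standard facts:

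- Every eigenvalue of a matrix $X$ has degree at most $\deg X$.
- All roots of $\theta^m+c_1\theta^{m-1}+\dots+c_m$ have degree at most $\rho$ if and only if $\deg c_i\le i\rho$ for all $i$.

## II. Synchronization Time of General LTI Agents

**Theorem 1.** *Let $E$ be admissible and $r=\operatorname{rank}A^n$. Let $K$ in (1) be a constant matrix, or the transfer matrix of a causal finite-dimensional LTI controller starting from rest. Then $T\ge r\nu/m$.*

*Proof.* Assume $T<\infty$. Put $\Phi=(I-wA+wBK)^{-1}$ and $\mathcal H=w\Phi BK$. Modulo synchronized states, the map from $x(0)$ to $\sum_kx(k)w^k$ is
$$\sum\nolimits_{j<\nu}\bar E^j\otimes\mathcal H^j\Phi .$$
The matrices $\bar E^j$, $j<\nu$, are linearly independent. Hence each $\mathcal H^j\Phi$, $j<\nu$, is polynomial of degree less than $T$. Since $I-\mathcal H=\Phi(I-wA)$, it follows that $\deg(\mathcal H^j-\mathcal H^{j+1})\le T$ for $j<\nu$. Therefore
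$$(I-\mathcal H)^\nu=I+Z,\qquad \deg Z\le T,\quad\operatorname{rank}Z\le m.\tag{2}$$
Expanding in principal minors gives $\deg\det(I+Z)\le mT$. On the other hand, $\det(I-\mathcal H)=\det\Phi\,\det(I-wA)$ has degree at least $r$. ∎

This argument is a degree analogue of the use of sensitivity integrals in string stability [6]. It also shows that a static gain with $T<\infty$ is deadbeat. For such a gain, the *sensitivity matrix*
$$S=\big(I+wK(I-wA)^{-1}B\big)^{-1}=I-wK(I-wA_K)^{-1}B\tag{3}$$
is polynomial, with $\det S=\det(I-wA)$. Its eigenvalues other than $1$ are eigenvalues of $I-\mathcal H$, so (2) gives
$$T\ge\nu\deg\theta\quad\text{for every eigenvalue }\theta\text{ of }S.\tag{4}$$

The main result shows that static gains come close to the bound of Theorem 1.

**Theorem 2.** *Let $A$ be invertible and $(A,B)$ controllable, with controllability indices $\kappa_1\le\dots\le\kappa_m$. There is a static gain $K$ such that*
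$$T\le\rho\,(\nu+m-1)$$
*for every admissible $E$, where one can take*

1. *$\rho=n/m+m(m-1)$ in all cases;*
2. *$\rho=\lceil n/m\rceil$ if $m\le2$ or $n\ge2m^4(m+1)^{m-1}$;*
3. *$\rho=n/m$ if $m\ge2$ and $\kappa_m-\kappa_{m-1}\ge m^3$, or if $m=2$ and $\kappa_2-\kappa_1\ne1$.*

For invertible $A$, controllability coincides with the finite-field stabilizability assumed in [1]. The proof, in Section IV, rests on the following reduction.

By the Brunovský form [7], in suitable state and input bases $A=A_0+BK_0$, where $(A_0,B)$ is a direct sum of shift registers of lengths $\kappa_j$. Put
$$\Psi=w(I-wA_0)^{-1}B,\qquad D=I-K_0\Psi=[\,d_1\ \cdots\ d_m\,],\qquad\mathcal M=D\mathcal P^m .$$
Then $(I-wA)\Psi=wBD$, $D(0)=I$ and $\deg d_j\le\kappa_j$. As $\det D=\det(I-wA)$ has degree $n$, the vectors $\delta_j=z^{\kappa_j}d_j$ form a basis of $\mathcal O^m$. Conversely, every $D$ with $D(0)=I$, column degrees $\kappa_j\ge1$ and $\deg\det D=n$ comes from such an agent.

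**Lemma 1.** *Under the assumptions of Theorem 2:*

*(a) The sensitivity matrices of deadbeat gains are exactly the matrices with*
$$S\mathcal P^m=\mathcal M,\qquad S(0)=I,\qquad S^{-1}\mathcal O^m\subseteq\mathcal O^m.\tag{5}$$

*(b) For every deadbeat gain, $T=\deg S^\nu$.*

*(c) If all eigenvalues of $S$ have degree at most $\rho$, then $T\le\rho(\nu+m-1)$.*

*Proof.* (a) This is the classical description of state feedback, cf. [8]. The map $K\mapsto Y=D+K\Psi$ is a bijection onto the polynomial matrices with $Y(0)=I$ and column degrees at most $\kappa_j$. Moreover, $\det Y=\det(I-wA_K)$, so $K$ is deadbeat exactly when $Y$ is unimodular. Then $S=DY^{-1}$, and the column degree bounds say that $S^{-1}\delta_j\in\mathcal O^m$.

(b) Put $M=A_K+tBK$ and $H=I-S=K\Psi Y^{-1}$. Modulo synchronized states, the closed-loop matrix is $I\otimes A_K+\bar E\otimes BK$. So $T$ is the nilpotency index of $M$ over $\mathbb F[t]/(t^\nu)$. From $(I-wM)\Psi=wB(I-tH)Y$ we get
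$$\sum\nolimits_kw^{k+1}M^kB=\Psi D^{-1}\sum\nolimits_{j<\nu}t^jSH^j .$$
Here $\Psi D^{-1}=(zI-A)^{-1}B$ has degree at most $0$. Also, $\deg S^i$ is nondecreasing in $i$, because $\deg S^{-1}\le0$. Thus $M^kB=0$ for $k\ge\deg S^\nu$. By controllability, the columns of the matrices $M^iB$ generate the whole state module, so $T\le\deg S^\nu$.

Multiplying the identity by $K$ gives $\deg H^{j}\le T$ for $j\le\nu$, whence $\deg S^\nu\le T$.

(c) The bound $\deg S^k\le\rho(k+m-1)$ holds for $1-m\le k\le0$. The Cayley–Hamilton recursion $S^k=-\sum_ic_iS^{k-i}$, with $\deg c_i\le i\rho$, propagates it to all $k>0$. ∎

**Proposition 1.** *The following hold for every $p$ and every admissible graph.*

*(a) For all $n\ge m$, some controllable agent with invertible $A$ has $T\ge\lceil n/m\rceil\nu$ for every static gain.*

*(b) For all $n\ge3$, some controllable two-input agent with singular $A$ has $T\ge(n-2)\nu$ for every static gain.*

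*(c) Let the agent be a direct sum of controllable single-input systems, with $A$ invertible. Then every gain with $A_K^{\kappa_m}=0$ has $T=\kappa_m\nu$.*

*Proof.* (a) By Theorem 1 we may assume $m\nmid n$. Take $D=\operatorname{diag}((1-w)^{\kappa_j})$ with $\kappa_m-\kappa_1=1$. Then $S=(1-w)^{\kappa_1}(I+wX)$, where $X$ is polynomial and $\det(I+wX)$ is nonconstant. So $X$ is not nilpotent. The product of its nonzero eigenvalues is a nonzero polynomial, so one of them has degree at least $0$. Thus $S$ has an eigenvalue of degree at least $\kappa_1+1$, and (4) applies.

(b) Let $(A_1,b)$ be a controllable single-input pair of order $n-2$ with $A_1$ invertible. Take
$$\xi^+=A_1\xi+bu_2,\qquad\eta_1^+=u_2,\qquad\eta_2^+=\eta_1+u_1 .$$
If $(a,a')^\top$ is the column of $K$ acting on $\eta_2$, then
$$S^{-1}=\begin{bmatrix}1+aw&aw^2+g_1\\a'w&1+a'w^2+g_2\end{bmatrix},\qquad\deg g_i\le1 .$$
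If $a'\neq0$, then $\operatorname{Tr}S=\det S\cdot\operatorname{Tr}S^{-1}$ has degree $n$. If $a'=0$, then $1/(1+aw)$ is an entry of the polynomial matrix $S$, so $a=0$ and $\det S$ is an eigenvalue. In both cases some eigenvalue has degree at least $n-2$.

(c) Here $D$ is diagonal, and $\deg S\le\kappa_m$ by (3). The last row of $S$ is divisible by $D_{mm}$ and equals $\mathbf e_m^\top$ at $w=0$. It is therefore $D_{mm}\mathbf e_m^\top$, and $\deg S^\nu=\kappa_m\nu$. ∎

**Remark 1.** Theorem 2 extends to stabilizable pairs with singular $A$ if $\operatorname{rank}A^nB=m$. Split $A$ into its invertible and nilpotent parts and apply the theorem to the first, which has order $r$. Once these components agree, the inputs vanish, and the other components die out within $n-r$ further steps.

## III. Algebraic Details on Lattices and Chains

Conditions (5) involve both $\mathcal P$-modules and $\mathcal O$-modules. This section provides tools for handling the two together.

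### A. Pairs and Their Indices

Let $V$ be a $\mathbb K$-space of dimension $\ell$. A *lattice* $\Lambda$ is the $\mathcal O$-span of a basis of $V$. A bar denotes reduction to $\bar\Lambda=\Lambda/z\Lambda$. A *pair* $(M,\Lambda)$ consists of a lattice $\Lambda$ and the $\mathcal P$-span $M$ of some basis of $V$.

By column reduction [9, Section 6.3], $M$ has a *reduced basis* $b_1,\dots,b_\ell$. This means that the vectors $\beta_i=z^{\alpha_i}b_i$ form a basis of $\Lambda$ for some integers $\alpha_1\le\dots\le\alpha_\ell$. These *indices* are determined by the numbers $\dim_{\mathbb F}(M\cap w^k\Lambda)$. The largest index is the *height*, taken as $-\infty$ if $V=0$. A subspace $U\subseteq V$ induces pairs on $U$ and on $V/U$, by intersection and projection.

- **(P1)** The height is at most $k$ if and only if $V=wM+w^k\Lambda$. Hence replacing $\Lambda$ by a lattice containing $z^c\Lambda$ raises the height by at most $c$.
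- **(P2)** The height on $V$ is at least that on $V/U$, and at most the larger of those on $U$ and $V/U$.
- **(P3)** The sum of the indices is the degree of the determinant of a basis of $M$, written in a basis of $\Lambda$. It is additive over $U$ and $V/U$.

Properties (P1) and (P3) follow by taking coordinates, since $\mathbb K=w\mathcal P\oplus\mathcal O$. Property (P2) follows from (P1).

**Lemma 2.** *(a) Every $b$-dimensional subspace of $\bar\Lambda$ has a complement such that replacing $\Lambda$ by the preimage of this complement raises the $b$ smallest indices by one.*

*(b) There is a hyperplane of $\bar\Lambda$ such that, for $v\in\Lambda$ with $\bar v$ outside it, replacing $\Lambda$ by $\Lambda+\mathcal Owv$ lowers one largest index by one.*

*In both cases the other indices are unchanged.*

*Proof.* Adding to $\beta_i$ a constant multiple of $\beta_l$, $l<i$, gives another reduced basis.

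(a) A vector space is never a union of two proper subspaces. So the given subspace and $\operatorname{span}(\bar\beta_1,\dots,\bar\beta_b)$ have a common complement. Arrange that it contains $\bar\beta_i$ for $i>b$. Its preimage has the basis $z\beta_1,\dots,z\beta_b,\beta_{b+1},\dots,\beta_\ell$.

(b) Take the hyperplane spanned by $\bar\beta_1,\dots,\bar\beta_{\ell-1}$, and arrange $\bar\beta_\ell=\bar v$. The new lattice has the basis $\beta_1,\dots,\beta_{\ell-1},w\beta_\ell$. ∎

### B. Random Basis Vectors

The next lemma adapts the classical count of coprime polynomials over a finite field, cf. [10].

**Lemma 3.** *Let $(M,\Lambda)$ have height at most $k-1$. Let $U$ have codimension $\ell\ge2$ and induced height at most $k$. Fix $u\in U$ and $x\in M\setminus(wM+U)$. Then the set $(x+wM)\cap(u+w^k\Lambda)$ is finite and nonempty. If $y$ is uniform on it, the residue of $z^k(y-u)$ is uniform on $\bar\Lambda$. Consider the events*

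- *$\mathcal E_1$: this residue is outside the image of $\Lambda\cap U$;*
- *$\mathcal E_2$: the image of $y$ is part of a basis of $M/(M\cap U)$.*

*Then $\Pr(\mathcal E_1)=1-p^{-\ell}$ and $\Pr(\mathcal E_1\cap\mathcal E_2)=1-p^{1-\ell}$.*

*Proof.* By (P1) the set is a coset of the finite space $wM\cap w^k\Lambda$. This space contains every $w^k\beta_i$, which gives uniformity and $\Pr(\mathcal E_1)$.

Let $(M',\Lambda')$ be the pair on $V/U$. An element of $wM'\cap w^k\Lambda'$ has a lift in $wM$ and a lift in $w^k\Lambda$. Applying (P1) on $U$ to their difference gives a common lift. So the image of $y$ is uniform on a coset of $wM'\cap w^k\Lambda'$.

Write the image of $z^ky$ in the basis of $\Lambda'$ obtained from a reduced basis, with indices $\alpha_i'$. Its coordinates are polynomials in $z$ of degrees at most $a_i=k-\alpha'_i\ge1$. The coefficients of $z^{a_i}$ are prescribed and not all zero, and the other coefficients are independent and uniform. The event $\mathcal E_1\cap\mathcal E_2$ says that these polynomials are coprime.

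Let $N_d$ count the tuples with degree bounds $a_i-d$ and the same prescribed top coefficients, and let $C_d$ count the coprime ones. Division by the monic gcd gives $N_d=\sum_{h\ge0}p^hC_{d+h}$. Hence $C_0=N_0-pN_1=(1-p^{1-\ell})N_0$. ∎

### C. Chain Bases

Let $W$ be free of rank $m$ over $\mathbb F$ or $\mathcal O$. Let $W_0$ be a direct summand of corank $\ell\ge1$, and let $\varphi:W_0\to W$ be linear. A *chain basis* for $\varphi$ is a basis $v_{i,q}$ of $W$, with $1\le i\le\ell$ and $1\le q\le m_i$, such that
$$m_1\le\dots\le m_\ell\le m_1+1,\qquad v_{i,q}\in W_0\ \text{ and }\ \varphi v_{i,q}=v_{i,q+1}\ \text{ for }q<m_i .$$
We call $v_{i,1}$ the *start* and $v_{i,m_i}$ the *end* of chain $i$. Chains of length $a=\lfloor m/\ell\rfloor$ are *short*, and the others are *long*. The non-ends span $W_0$ and the non-starts span $\varphi W_0$.

**Lemma 4.** *Over $\mathcal O$, every chain basis of the reduction $\bar\varphi$ lifts to a chain basis of $\varphi$.*

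*Proof.* Let $W^{(q)}$ and $\bar W^{(q)}$ be the domains of $\varphi^q$ and $\bar\varphi^q$. We show by induction that $W^{(q)}$ reduces onto $\bar W^{(q)}$ for $q\le a$.

Suppose this holds for some $q<a$. The map $\varphi^q:W^{(q)}\to W/W_0$ is onto modulo $z$, since all chains have length greater than $q$. By Nakayama's lemma it is onto. Lift $\bar x\in\bar W^{(q+1)}$ to $x\in W^{(q)}$. Then $\varphi^qx\equiv z\varphi^qx'\pmod{W_0}$ for some $x'\in W^{(q)}$, and $x-zx'\in W^{(q+1)}$.

Now lift the start of chain $i$ into $W^{(m_i-1)}$ and apply the powers of $\varphi$. ∎

**Lemma 5.** *Over $\mathbb F$, let $\varphi$ have a chain basis with $\ell\ge2$ chains. Extend $\varphi$ by sending the first end to a uniformly random $\eta\in W$. With probability at least $(1-1/p)^{\ell-1}$, the extension has a chain basis whose first $i$ ends span, modulo the new domain, the same space as the old ends $2,\dots,i+1$, for every $i$.*

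*Proof.* Identify $W$ with $\{x\in\mathbb F[\tau]^\ell:\deg_\tau x_i<m_i\}$ and $\varphi$ with multiplication by $\tau$. Put $f=\tau^a\mathbf e_1-\eta$. Then $f_1$ is a uniform monic polynomial of degree $a$. Given $f_1$, the other $f_i$ are independent and uniform modulo $f_1$.

Let $m'_2\le\dots\le m'_\ell\le m_2'+1$ have sum $m$, and put $\pi_i=m_i'-m_i$. Then $\pi_i\ge0$ and $\sum_{i\ge2}\pi_i=a$. Call $f$ *good* if the elements $\tau^qf_i$, with $i\ge2$ and $0\le q<\pi_i$, form a basis of $\mathbb F[\tau]/(f_1)$.

*Probability of being good.* Keep only the $c\le\ell-1$ indices with $\pi_i>0$. Consider $c\times(c+1)$ matrices $G(\tau)$ whose row $i$ is $\tau^{\pi_i}\mathbf e_i^\top$ plus an arbitrary row of lower degree. There are $p^{(c+1)a}$ of them, as many as there are tuples $(f_1,(f_i\bmod f_1)_{\pi_i>0})$.

Choose the rows uniformly, in order of increasing $\pi_i$. Substitute $\tau=1/w$ and multiply row $i$ by $w^{\pi_i}$. Apply Lemma 3 to $(\mathcal P^{c+1},\mathcal O^{c+1})$ with $k=\pi_i$, $x=\mathbf e_i$, $u=0$, and $U$ the span of the earlier rows. If both events held for those rows, they are a reduced basis on $U$ with indices at most $\pi_i$, so the lemma applies. Both events thus hold for all rows with probability
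$$\prod\nolimits_{h=1}^c(1-p^{-h})\ge(1-1/p)^{\ell-1}.$$
In that case $G$ has full rank at every $\tau$ in the algebraic closure of $\mathbb F$, so its columns generate $\mathbb F[\tau]^c$.

The quotient of $\mathbb F[\tau]^c$ by the first $c$ columns has dimension $a$, the degree of their determinant. It is spanned by the $\tau^q\mathbf e_i$ with $q<\pi_i$, and the last column generates it as a module. Sending that column to $1$ identifies the quotient with some $\mathbb F[\tau]/(f_1)$, and the images $f_i$ of the $\mathbf e_i$ form a good tuple. The tuple determines $G$, whose columns express $\tau^{\pi_i}f_i$ and $1$ in the good basis. So $f$ is good with at least the stated probability.

*A good $f$ gives the chain basis.* For each $i\ge2$, expressing $\tau^{\pi_i}f_i$ in the good basis gives a polynomial row $g_i$ with $g_if=0$. Here $g_{ii}$ is monic of degree $\pi_i$, and $\deg g_{il}<\pi_l$ for the other $l\ge2$. Since $m_l'\le m_i'+1$, the relation $g_if=0$ gives $\deg g_{i1}+a\le m_i'-1$.

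Hence $\Gamma x=(g_ix)_{i\ge2}$ maps $W$ into the space of tuples with degrees less than $m_i'$. It maps the new domain into the tuples with degrees less than $m_i'-1$. Since $g_if=0$, it carries the extended $\varphi$ to multiplication by $\tau$.

The block $(g_{il})_{i,l\ge2}$ has a determinant of degree $a$, and the entries of a good $f$ are coprime. So $\Gamma x=0$ makes $x$ a polynomial multiple of $f$, and $\deg x_1<a$ forces $x=0$. By dimension, $\Gamma$ is bijective, and the monomials pull back to a chain basis.

Finally, the coefficient of $\tau^{m_i'-1}$ in $g_{il}\tau^{m_l-1}$ is $1$ for $i=l$ and $0$ for $i>l$. This is the claim about the ends. ∎

## IV. Algorithm to Generate the Gain $K$

We build $R=S^{-1}$ by choosing the columns $y_i=Rd_i$ of $Y$ in order. Along the way we keep a lattice that the known part of $R$ contracts by a factor $z^s$, and we raise $s$ towards $n/m$.

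### A. Stages

Given $y_1,\dots,y_j\in\mathcal P^m$, with $0\le j<m$, put $\ell=m-j$. Let $\Sigma$ and $\Sigma'$ be the $\mathbb K$-spans of $d_1,\dots,d_j$ and of $y_1,\dots,y_j$. Define $R:\Sigma\to\Sigma'$ by $Rd_i=y_i$.

**Definition 1.** A *stage $j$ at level $s\ge0$* consists of such vectors and a lattice $\Lambda$ with the following properties.

- **(S1)** $y_i(0)=\mathbf e_i$, $\deg y_i\le\kappa_i$, and $y_1,\dots,y_j$ are part of a basis of $\mathcal P^m$.
- **(S2)** $\Lambda\subseteq\mathcal O^m\subseteq\Lambda+\Sigma$.
- **(S3)** $\varphi=w^sR$ maps $\Lambda\cap\Sigma$ into $\Lambda$ and has a chain basis. For every $i$, its first $i$ ends span the same space modulo $z\mathcal O^m+\Sigma$ as $\delta_{j+1},\dots,\delta_{j+i}$.

By (S1) and (S2),
$$\mathcal O^m=\Lambda+(\mathcal O^m\cap\Sigma),\qquad R(\mathcal O^m\cap\Sigma)\subseteq\mathcal O^m.\tag{6}$$

Four pairs are attached to a stage:

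- The *total* pair is $(\mathcal P^m,z^s\Lambda)$.
- The *inner* pair is the one it induces on $\Sigma'$. Through $R$, this is isomorphic to $(\mathcal M\cap\Sigma,\Lambda\cap\Sigma)$.
- The *start* pair is the total pair modulo $\Sigma'$. Its lattice has the basis $z^sv_{i,1}$.
- The *end* pair is $(\mathcal M,\Lambda)$ modulo $\Sigma$. Its lattice has the ends as a basis, and its indices are $\kappa_{j+1},\dots,\kappa_m$ by (S2).

By (P3), the index sum of the total pair exceeds that of $(\mathcal M,\Lambda)$ by $ms-n$. The inner contributions cancel, so
$$\text{sum of start indices}=ms-n+\sum\nolimits_{i>j}\kappa_i.\tag{7}$$

### B. Shear and Column Steps

The first step resembles the shearing transformations used for linear differential systems [11].

**Lemma 6 (shear).** *The level of a stage can be raised by any integer $t\ge0$, keeping $y_1,\dots,y_j$, so that*

- *the inner height grows by at most $t(m-1)/\ell$;*
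- *the largest start index grows by at most $\lceil tm/\ell\rceil$;*
- *the smallest start index grows by at least $\lfloor tm/\ell\rfloor$.*

*Proof.* Write $m=a\ell+b$ with $0\le b<\ell$, and first let $t=1$. To a short chain we may add constant multiples of the first $a$ vectors of the long chains. This leaves the ends unchanged modulo $\Sigma$. In the residue space of the start lattice, it lets the short starts span any complement of the long starts. Choose the complement given by Lemma 2(a).

Now replace $v_{i,q}$ by $z^{m_i-q}v_{i,q}$. These vectors span a lattice satisfying (S2) and (S3) at level $s+1$. By (P1), the inner height grows by at most $m_\ell-1\le(m-1)/\ell$. The $i$-th basis vector of the start lattice is multiplied by $z^{m_i}$. So all start indices grow by $a$, and the $b$ smallest grow by one more.

This operation preserves the componentwise order of sorted index vectors. Applied repeatedly to a constant vector, it keeps all entries within one of each other. Comparison with constant vectors gives the bounds for general $t$. ∎

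**Lemma 7 (column step).** *Let $\ell\ge2$ and $k=\kappa_{j+1}$. Suppose the total height is at most $k-1$ and the inner height is at most $k$. Then some $y_{j+1}$ gives a stage $j+1$, with the same $s$ and $\Lambda$, whose inner height is at most $k$.*

*Proof.* By (6), write $\delta_{j+1}=\lambda+\sigma$ with $\lambda\in\Lambda$ and $\sigma\in\mathcal O^m\cap\Sigma$. Draw $y=y_{j+1}$ as in Lemma 3, for the total pair, with $U=\Sigma'$, $x=\mathbf e_{j+1}$ and $u=w^kR\sigma$. Then
$$R\lambda=z^ky-R\sigma\in z^s\Lambda .$$
By (6), $\deg y\le k$. The new domain of $\varphi$ is $(\Lambda\cap\Sigma)\oplus\mathcal O\lambda$, and $\varphi$ maps it into $\Lambda$.

By (S3), $\bar\lambda$ is a nonzero multiple of the first end modulo the old domain. So the image of the first end under $\bar\varphi$ is uniform. The event of Lemma 5 therefore has probability at least $(1-1/p)^{\ell-1}$. It implies $\mathcal E_1$, because a map with a chain basis is injective. But
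$$\Pr(\mathcal E_1\setminus\mathcal E_2)=(p-1)p^{-\ell}<(1-1/p)^{\ell-1}.$$
Hence some $y$ realizes both $\mathcal E_2$ and the event of Lemma 5. The former gives (S1), and the latter gives (S3) by Lemma 4.

The new inner pair modulo the old one has the single index $k$, so (P2) bounds its height. ∎

### C. Closing Steps

**Lemma 8 (one chain).** *Consider a stage $m-1$ at level $s$ with inner height at most $\kappa_m$. Put $\Delta=n-ms$ and suppose $s+\Delta\ge0$. Then some $S$ satisfying (5) has all eigenvalues of degree at most $s+\Delta$ if $\Delta\ge0$, and exactly $n/m$ if $\Delta\le0$.*

*Proof.* Write $\delta_m=\lambda+\sigma$ as above, and let $v_1,\dots,v_m$ be the chain. Choose $y_m\in\mathbf e_m+w\mathcal P^m$ completing a basis of $\mathcal P^m$. We may add to it any element of $w(\mathcal P^m\cap\Sigma')$. By (P1), this brings the $\Sigma'$-component of
$$R\lambda=z^{\kappa_m}y_m-R\sigma\in\mathbb Kv_1\oplus\Sigma'$$
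into $z^s\Lambda$. Then $\varphi$ is a companion matrix, with $\varphi v_m=\sum_qc_qv_q$ and $c_q\in\mathcal O$ for $q\ge2$. Moreover, $\deg c_1=\deg\det\varphi=-\Delta$.

Since $s+\Delta\ge0$, we have $R\Lambda\subseteq\Lambda$. By (6), $S=R^{-1}=w^s\varphi^{-1}$ satisfies (5).

The degrees of the eigenvalues of $\varphi$ sum to $-\Delta$. If $\Delta\ge0$, each is at most $0$, hence at least $-\Delta$. If $\Delta\le0$, each is at most $-\Delta/m$, hence equal to it. ∎

**Lemma 9 (several chains).** *Consider a stage $j$ at level $s$, with $\varepsilon=ms-n\ge0$. Let $\alpha\le\kappa_{j+1}$ be an integer that is at least the inner height and at most every start index. Suppose*
$$s\ge2\varepsilon+\sum\nolimits_{i>j}(\kappa_i-\alpha).$$
*Then some $S$ satisfying (5) has all eigenvalues of degree at most $s$.*

*Proof.* *Enlarging one chain.* Form a chain of length $a$ as a constant combination of

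- the short chains, with coefficient vector $x\ne0$;
- the first $a$ vectors of the long chains, with coefficients $x'$;
- the last $a$ vectors of the long chains, with coefficients $x''$.

It can replace a short chain whose coefficient is nonzero. Its coordinates are $(x,x')$ in the start lattice and $(x,x'')$ in the end lattice.

Take linear forms defining the hyperplanes of Lemma 2(b) for these two pairs, and restrict them to the $x$-coordinates. Choose $x\ne0$ outside the kernel of each restriction that is nonzero. This is possible because two proper subspaces do not cover a space. Then choose $x'$ and $x''$ so that neither form vanishes.

Multiplying the new chain by $w$ gives a chain basis of a larger lattice. One largest start index and one largest end index each drop by one. The inner height does not grow.

*Levelling the indices.* Repeat this $c=\varepsilon+\sum_{i>j}(\kappa_i-\alpha)$ times, obtaining $\Lambda\subseteq\Lambda^*\subseteq w^c\Lambda$. By (7), all start indices now equal $\alpha$. All end indices are at most $\alpha$, since $c\ge\sum_{i>j}(\kappa_i-\alpha)$. By (P2), the total height is at most $\alpha$.

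*Defining $S$.* Lift a reduced basis of the new end pair to $\hat d_1,\dots,\hat d_\ell\in\mathcal M$. By (P1) for the inner pair, the lifts can be chosen with $z^\alpha\hat d_i\in\Lambda^*$. By (P1) for the total pair, there are $\hat y_i\in\mathcal P^m$ with $\hat y_i(0)=\hat d_i(0)$ and $z^\alpha\hat y_i\in z^s\Lambda^*$.

In a reduced basis of the start pair, the $\hat y_i$ have constant coordinates, because all indices equal $\alpha$. These coordinate vectors are independent, because $\mathbf e_1,\dots,\mathbf e_j$ and the $\hat d_i(0)$ form a basis of $\mathbb F^m$. So the $\hat y_i$ give a reduced basis of the start pair.

Set $Sy_i=d_i$ and $S\hat y_i=\hat d_i$. Then $S\mathcal P^m=\mathcal M$, $S(0)=I$ and $z^sS\Lambda^*\subseteq\Lambda^*$. The last inclusion bounds the eigenvalues. Since $\deg\det(z^sS)=-\varepsilon$,
$$S^{-1}\Lambda\subseteq z^{s-\varepsilon}\Lambda^*\subseteq z^{s-\varepsilon-c}\Lambda\subseteq\mathcal O^m .$$
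Together with (6), this gives (5). ∎

### D. Proof of Theorem 2

Put $\kappa_0=1$ and
$$t_i=\Big\lfloor\frac{(m-i)(\kappa_{i+1}-\kappa_i)}m\Big\rfloor,\qquad s_j=\sum_{i<j}t_i,\qquad n_j=\sum_{i=1}^j\kappa_i+(m-j)\kappa_j .$$
Then $n_0=m$, $n_m=n$ and $n_{i+1}-n_i=(m-i)(\kappa_{i+1}-\kappa_i)$. There is no rounding in $t_0$, so
$$n_j-m^2\le ms_j\le n_j-m\qquad(0\le j\le m).\tag{8}$$

> **Algorithm 1** (final stage $j$, final level $s$)
>
> 1. Begin with stage $0$ at level $0$, with $\Lambda=\mathcal O^m$ and the one-element chains $\delta_1,\dots,\delta_m$.
> 2. For $i=0,\dots,j-1$, shear by $t_i$ and then make a column step.
> 3. Shear by $s-s_j$.
> 4. Obtain $S$ from Lemma 8 or Lemma 9.
> 5. Read off $K$ from $K\Psi=S^{-1}D-D$.

We claim that each stage $i$ is reached with inner height at most $\kappa_i$ and total height at most $\kappa_i-1$. This holds for $i=0$. If $t_i=0$, these bounds already meet the height conditions of Lemma 7. If $t_i\ge1$, Lemma 6 leaves the inner and start heights at most $\kappa_{i+1}-1$, and (P2) gives the same bound for the total height. A column step does not change the total pair, so the claim follows.

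*Part 1.* Take $j=m-1$ and $s=s_m$. The last shear leaves the inner height at most $\kappa_m$. By (8), $0\le\Delta\le m^2$. Lemma 8 bounds the eigenvalue degrees by
$$s+\Delta=n/m+(1-1/m)\Delta\le n/m+m(m-1),$$
and Lemma 1 completes the argument.

*Estimates for Parts 2 and 3.* Part 1 covers $m=1$, so let $m\ge2$. Take $s=\lceil n/m\rceil$ and put
$$t=s-s_j,\qquad g_j=\kappa_{j+1}-\kappa_j,\qquad e_j=\kappa_m-\kappa_{j+1}.$$
By (8), $\ell g_j\le mt\le\ell(g_j+e_j)+m^2+m$.

Before Step 3, the start indices are at most $\kappa_j$. By (7) and (8), their sum is at least $\ell\kappa_j-m^2$. So each is at least $\kappa_j-m^2$. After Step 3, Lemma 6 gives
$$\text{start indices}\ge\kappa_{j+1}-m^2,\qquad\text{inner height}\le\kappa_{j+1}-g_j/m+e_j+m^2.\tag{9}$$

*Part 3.* Take $j=m-1$, so that $e_j=0$ and $-m<\Delta\le0$. If $g_j\ge m^3$, then $s\ge m$, and (9) bounds the inner height by $\kappa_m$. If $m=2$ and $\kappa_2-\kappa_1\ge2$, then $s\ge2$ and $s_1=\kappa_1-1$, so the inner height is at most $\kappa_1+t=s+1\le\kappa_2$. In both cases Lemmas 8 and 1 give $\rho=n/m$.

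If $m=2$ and $\kappa_2-\kappa_1\le1$, take $S=D$, which has degree $\lceil n/2\rceil$. This finishes Part 3, and also Part 2 for $m=2$.

*Part 2.* Let $n\ge2m^4(m+1)^{m-1}$. Let $j$ be the largest index in $\{1,\dots,m-1\}$ with $g_j\ge m(e_j+2m^2)$, or $j=0$ if there is none. For $j<i\le m-1$,
$$e_{i-1}+2m^2=e_i+g_i+2m^2<(m+1)(e_i+2m^2).$$
As $e_{m-1}=0$, it follows that $e_j+2m^2\le2m^2(m+1)^{m-1}$.

Put $\alpha=\kappa_{j+1}-m^2$. By (9), every start index is at least $\alpha$. The inner height is at most $\alpha$, by (9) if $j\ge1$ and trivially if $j=0$. Finally,
$$2\varepsilon+\sum\nolimits_{i>j}(\kappa_i-\alpha)\le2m+m(e_j+m^2)\le m(e_j+2m^2)\le n/m\le s .$$
Lemmas 9 and 1 give $\rho=\lceil n/m\rceil$. ∎

## V. Numerical Example

Take $n=4$, $m=2$ and
$$A=\begin{bmatrix}1&0&0&0\\0&0&0&1\\0&1&0&0\\0&0&1&0\end{bmatrix},\qquad B=[\,\mathbf e_1\ \ \mathbf e_2\,].$$
The controllability indices are $(1,3)$, and $D=\operatorname{diag}(1-w,\,1-w^3)$. Compare the gains
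$$K_0=\begin{bmatrix}1&0&0&0\\0&0&0&1\end{bmatrix},\qquad K=\begin{bmatrix}1&-1&0&0\\1&0&-1&1\end{bmatrix}.$$
The canonical-form gain $K_0$ has $S=D$ and $T=3\nu$. The gain $K$ has
$$Y=\begin{bmatrix}1&-w\\w&1-w^2\end{bmatrix},\qquad S=\begin{bmatrix}(1-w)(1-w^2)&w(1-w)\\-w(1-w^3)&1-w^3\end{bmatrix}.$$
Since $\operatorname{Tr}S=2-w-w^2$ and $\deg\det S=4$, both eigenvalues have degree $2$. Hence $2\nu\le T\le2\nu+2$ for every $p$.

Over $\mathbb F_3$, $S=(1-w)^2I+X$ with $X^2=0$ and $\deg X=4$. So $T=2\nu$ when $3\mid\nu$, which meets Theorem 1 exactly, and $T=2\nu+2$ otherwise.

By Proposition 1(c), every gain that is fastest for $\nu=1$ has $T=3\nu$, and so loses to $K$ for all $\nu\ge3$. Thus the design separation of [1] does not extend to exact time optimality: for this agent, no static gain is fastest on all admissible graphs. The gain $K$ is nevertheless within two steps of the optimum on each of them.

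## VI. Conclusion

For controllable agents with invertible $A$, the best synchronization time per unit of scalar consensus time lies, as $\nu\to\infty$, between $n/m$ and $n/m+m(m-1)$. When $m\le2$ or $n\ge2m^4(m+1)^{m-1}$, its worst-case value for static gains is exactly $\lceil n/m\rceil$. In that range, if $m$ divides $n$, every such agent has one static gain that is within $n$ steps of the best common LTI protocol on every admissible graph. We have not determined whether $\lceil n/m\rceil$ is always attainable for $m\ge3$ and smaller $n$.
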